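# Where Training Settles the Memory of a Linear Recurrent Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear recurrent neural network (LRNN) trained on correlated inputs may learn to store the past or to subtract it. Fokam, Akpevwoghene and Dawson (2026) proposed that one comparison decides which: the task's one-step demand $\lambda$ against the input's lag-one correlation $\rho$. Their proof gives the sign of one derivative at zero memory, and the outcome of training rests on simulation. We prove three results about that outcome. (1) If $\lambda>\rho$, gradient flow keeps positive memory for every input covariance. The converse is false in general, but holds at every sequence length under a simple fading condition. (2) For the geometric task and any mixture of nonnegatively correlated AR(1) inputs, including long-memory inputs, the same boundary governs the global minimum of the loss. (3) For AR(1) inputs and long sequences, almost every small initialization of a fully trained network of any width $N\ge2$ learns the Wiener filter up to an exponentially small error. At width two it reaches the global minimum, which contains a feedthrough. The last result extends to AR(1) inputs observed in noise, where a second hidden dimension moves the boundary.

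## 1 Introduction

LRNNs are simple enough that their training can be studied exactly. When the weights are aligned with the task, each task direction is learned by three scalars. One of them, the recurrent weight $b$, sets how much of the past is kept (Proca et al. 2025).

Fokam et al. (2026) call $b$ the *memory dial* and extend this theory to correlated inputs. Their main result, Lemma 2, states that gradient flow from small weights moves toward positive memory exactly when $\lambda>\rho$, whatever the rest of the covariance. The proof holds the input–output gain at its optimum and differentiates at $b=0$.

That calculation leaves three questions open. It reaches the actual trajectory only by assuming that the gain settles much faster than the dial, and the two in fact move at comparable speeds. It does not exclude a distant minimum, which the authors check numerically. And it assumes aligned weights with one hidden dimension per direction, while their finding that a spare dimension becomes a feedthrough is experimental. This paper addresses all three.

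**Contributions.**

1. We prove the memory boundary along the whole trajectory, with no separation of timescales (Theorem 1). One half needs a condition on the covariance, and fails without it (Proposition 1).
2. We prove that the boundary is global for all mixtures of nonnegatively correlated AR(1) inputs, at every sequence length (Theorem 2).
3. We remove the alignment assumption for a task direction at any width (Lemma 1), and prove that training builds the feedthrough (Theorem 3).

## 2 Mathematical Setup

### The Task

The network reads scalars $x_1,\dots,x_T$, with $T\ge2$, and predicts a scalar $y$. We index the statistics by lag:
$$s_k=\mathbb E[y\,x_{T-k}],\qquad C_{jk}=\mathbb E[x_{T-j}x_{T-k}],\qquad 0\le j,k<T .$$
Put $\lambda=s_1/s_0$ and $\rho=C_{01}$. For stationary inputs write $C_{jk}=C_{|j-k|}$. We use four assumptions, each stronger than the one before. The first holds throughout.

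**Assumption I.** $C$ is positive definite with unit diagonal, all $s_k\ge0$, and $s_0,s_1>0$.

**Assumption II (fading).** The input is stationary, $\rho C_d\le C_{d+1}\le C_d$ for all $d$, and $s_{k+1}\le\lambda s_k$ for all $k$.

**Assumption III (AR(1) mixture).** The task is geometric, $s_k=\lambda^k$ with $0<\lambda<1$. The covariance is $C_d=\mathbb E[\varrho^d]$ for a random variable $\varrho\in[0,1]$ with mean $\rho\in(0,1)$.

This covers sums of independent AR(1) processes with nonnegative coefficients, exchangeable inputs ($\varrho\in\{0,1\}$), and long-memory ARFIMA$(0,d,0)$ inputs ($\varrho\sim\mathrm{Beta}(d,1-2d)$).

**Assumption IV (AR(1) in noise).** The task is geometric. The input's spectral density is proportional to $|1-\vartheta z|^2/|1-\phi z|^2$ on $|z|=1$, with $0\le\vartheta<\phi<1$.

Under Assumption IV, $C_d=\rho\phi^{d-1}$ for $d\ge1$, where
$$\rho=\frac{(\phi-\vartheta)(1-\phi\vartheta)}{1-2\phi\vartheta+\vartheta^2}\in[\phi-\vartheta,\ \phi].$$
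This is the mixture with $\varrho\in\{0,\phi\}$. The plain AR(1) input is $\vartheta=0$, $\phi=\rho$.

### The Architecture

A network of width $N$ has weights $\theta=(a,B,c)\in\mathbb R^N\times\mathbb R^{N\times N}\times\mathbb R^N$. It computes $h_{i+1}=Bh_i+ax_i$ from $h_1=0$ and outputs $c^\top h_{T+1}$. Its *filter* is $w_k=c^\top B^ka$ for $k<T$, extended by zero.

At width one write $b=B$ and $g=ac$. The filter is then a *ray* $g\,v(b)$, where $v(b)_k=b^k$. The aligned networks of Fokam et al. split into independent width-one networks (their Appendix A), so our width-one results apply to each of their task directions.

### The Objective Function

Up to a constant, half the mean squared error is $L=\frac12w^\top Cw-s^\top w$. Training is the gradient flow $\dot\theta=-\nabla L$. It exists for all $t\ge0$ because $L$ is bounded below.

At width one, let $S(b)=s^\top v(b)$ and $R(b)=v(b)^\top Cv(b)$. The loss is the energy $E=-gS+\frac12g^2R$. The quantity $a^2-c^2$ is conserved, and
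$$\dot g=(a^2+c^2)(S-gR),\qquad \dot b=g\,\big(S'-\tfrac12gR'\big).\tag{1}$$
The best gain at fixed $b$ is $g^*=S/R$, and it gives energy $-F/2$, where
$$F=S^2/R,\qquad F'=2g^*\big(S'-\tfrac12g^*R'\big).\tag{2}$$
The identity behind Lemma 2 of Fokam et al. is $F'(0)=2s_0^2(\lambda-\rho)$.

Call a state *rising* if $b\ge0$, $0<g<s_0$, $\dot g>0$ and $\dot b>0$. Every start with $b=0$ and $0<ac<\min(s_0,s_1)$ is rising.

## 3 Findings

The proofs are in Appendices A to D.

### 3.1 The Boundary Governs the Whole Trajectory

Near a small start with $a=c$, equation (1) gives $db/dg\approx\lambda/2$. The dial therefore rises whatever $\rho$ is, and it has left the neighbourhood of zero before the gain settles. The question is whether it comes back.

**Theorem 1 (the trained boundary).** *Start the width-one flow in a rising state, with any $T\ge2$.*

*(a) If $\lambda>\rho$, then $b(t)>0$ for all $t>0$ and $\liminf_{t\to\infty}b(t)>0$.*

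*(b) If $\lambda=\rho$ and Assumption II holds, the dial rises, turns exactly once, and decreases to $0$.*

*(c) If $\lambda<\rho$ and Assumption II holds, the dial rises, turns, crosses zero exactly once, and $\limsup_{t\to\infty}b(t)<0$.*

Part (a) does not need stationarity. While the gain is small, the dial is pushed away from zero. Once the gain is large, the energy is already lower than any memoryless network can achieve. Parts (b) and (c) prove the overshoot and reversal seen in Figure 1 of Fokam et al. These two parts do depend on the covariance beyond lag one.

**Proposition 1 (lag two can move the boundary).** *Take the geometric task, $T\ge3$, and a stationary input with $\rho>0$ and $1+2C_2<3\rho^2$. There are $b_0,\varepsilon>0$ with the following property. For every $\lambda\in(\rho-\varepsilon,\rho]$, the flow from $b=0$, $0<a=c<\varepsilon$ has $b(t)>b_0$ for all large $t$.*

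An example is $T=3$, $C_1=\frac12$, $C_2=-\frac14$. So the derivative computed by Fokam et al. is correct, but as a statement about trajectories their lemma needs an additional hypothesis.

### 3.2 The Boundary Is Global for Every AR(1) Mixture

Fokam et al. report real series on which a distant minimum of the energy takes over before $\lambda$ reaches $\rho$. The next theorem excludes this for all AR(1) mixtures. Call $b$ an *optimal dial* if it maximizes $F$ over $\mathbb R$.

**Theorem 2 (the global boundary).** *Let Assumption III hold, with any $T\ge2$.*

*(a) Optimal dials exist, lie in $[-1,1]$, and have the sign of $\lambda-\rho$. They tend to $0$ as $\lambda\to\rho$.*

*(b) If $\lambda\ge\rho$, the optimal dial is unique, and the flow from every rising state converges to the global minimum of the energy.*

Below the boundary, the trained dial and the optimal dial are both negative. They need not be equal, even for an AR(1) input, so the restriction in (b) cannot be dropped.

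**Proposition 2.** *Take the geometric task with fixed $\lambda\in(0,1)$, and the AR(1) input with $\rho=1-T^{-3/2}$. For all large even $T$, the flow from every rising state keeps $E\ge-5/2$. Yet $\min E\to-\infty$ as $T\to\infty$ through even values.*

### 3.3 Training Builds the Feedthrough

We now train all $N^2+2N$ weights from an unaligned start. The first phase of training is the width-one flow.

**Lemma 1 (alignment).** *Up to a time shift and the sign of $\alpha$, one nonconstant width-one trajectory $(\alpha(t),\beta(t),\alpha(t))$ tends to the origin as $t\to-\infty$. It is rising at early times. For each width $N$ there is a Lebesgue-null set $Z$ with the following property. If $\theta_n(0)\to0$ outside $Z$, then along a subsequence there are times $t_n$ and a unit vector $u$ such that, locally uniformly in $t$,*
$$\theta_n(t_n+t)\to\big(\alpha(t)u,\ \beta(t)uu^\top,\ \alpha(t)u\big).$$

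In particular, at width one almost every sufficiently small start passes through a rising state. The long-time conclusions of Theorems 1 and 2 therefore hold for all such starts.

At larger width the first phase ends on a plateau, and training continues. Under Assumption IV, the optimal filter on an infinite horizon is the Wiener filter
$$\sum_{k\ge0}w_k^*z^k=\kappa\,\frac{1-\phi z}{(1-\lambda z)(1-\vartheta z)},\qquad\kappa>0.\tag{3}$$
Write $\|w\|_C^2=\sum_{j,k\ge0}C_{|j-k|}w_jw_k$. Let $w_{<T}$ and $w_{\ge T}$ be the parts of a sequence inside and outside the window.

**Theorem 3 (learning the Wiener filter).** *Let Assumption IV hold, with $\lambda\notin\{\rho,\phi\}$. There is $T_0=T_0(\lambda,\phi,\vartheta)$ such that for every $T\ge T_0$ and every $N\ge2$, the following holds for almost every start in some ball around the origin.*

*(a) The trained filter satisfies*
$$\lim_{t\to\infty}\|w(t)-w^*\|_C\ \le\ \|w^*_{\ge T}\|_C=O\big(T\max(\lambda,\vartheta)^T\big).$$

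*(b) If $N=2$, the weights converge to a global minimizer of $L$. Its filter and the eigenvalues of its recurrent matrix do not depend on the start. These eigenvalues tend to $\lambda$ and $\vartheta$ as $T\to\infty$.*

For an AR(1) input the limiting eigenvalues are $\lambda$ and $0$. They are the memory channel and the feedthrough observed in Figure 3 of Fokam et al. The final weight on the previous input has the sign of $\lambda-\rho$ for large $T$, so for AR(1) inputs the boundary holds at every width.

Noise changes this. By (3), $w_1^*=\kappa(\lambda+\vartheta-\phi)$, and $\phi-\vartheta<\rho$ when $\vartheta>0$. Suppose $\phi-\vartheta<\lambda<\rho$ and $T$ is large. A width-one network then ends with a negative weight on the previous input, while every wider network ends with a positive one.

## 4 Related Work

**Learning dynamics of LRNNs.** The reduction to scalar modes goes back to Saxe et al. (2014), and to Proca et al. (2025) for recurrent networks. The correlated-input energy, the local boundary and the feedthrough representation are due to Fokam et al. (2026), the closest work. Bordelon et al. (2025) and Vastola and Rajan (2026) derive early alignment for white inputs by leading-order expansion. Lemma 1 is a limit theorem of this kind.

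**Convergence of recurrent training.** Hardt et al. (2018) prove convergence of projected stochastic gradient descent in a canonical parameterization, under a condition on the teacher's characteristic polynomial. Cohen-Karlik et al. (2023) describe the limit of gradient flow, assuming that it reaches zero loss. Theorem 3 concerns the unprojected flow on full matrices and assumes no convergence.

**Saddle-to-saddle training.** Following unstable manifolds from one saddle to the next is the strategy of Li et al. (2021) and Jacot et al. (2021) for feedforward models. Bah et al. (2022) combine conservation laws with Łojasiewicz's theorem. Our boundedness step is an elementary case of the theory of Kempf and Ness (1979).

**Output-error identification.** At a critical rational approximant, the residual has a double zero for each pole (Meier and Luenberger 1967). Degree counts that exclude false minima are also classical (Söderström and Stoica 1982). Appendix D borrows both ideas. Reduced-order error surfaces are known to have several minima in general (Nayeri et al. 1990).

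## 5 Conclusion

When $\lambda>\rho$, a width-one network keeps memory for every input covariance. When $\lambda\le\rho$, it loses positive memory under the fading condition, but not for all covariances. For AR(1) mixtures the same comparison locates the global minimum, and for AR(1) inputs a spare dimension provably becomes a feedthrough.

Theorem 3 has limits. It treats one task direction. Its $T_0$ and initialization radius are not explicit, so it does not certify a particular run at $T=20$. For $N\ge3$ it controls the filter but does not assert that the weights converge. Inputs of higher order remain open.

## Appendix A. Trajectories at Width One

The appendices use three standard facts about the gradient flow of a polynomial $L$ that is bounded below.

- **(F1)** Near a critical point $\theta^*$, $|L-L(\theta^*)|^p\le K\|\nabla L\|$ for some $K$ and some $p\in(0,1)$. Every bounded trajectory converges to a critical point (Łojasiewicz; see Absil et al. 2005).
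- **(F2)** Call a critical point a *strict saddle* if its Hessian has a negative eigenvalue. The set $Z$ of starts that converge to a strict saddle is null (see Bah et al. 2022).
- **(F3)** The orbits that tend exponentially to a critical point as $t\to-\infty$ form its unstable manifold. Locally this is a graph over the negative eigenspace of the Hessian (Teschl 2012, §9.2).

In this appendix the width is one and the start is rising. Then $gR<S$ initially, so $E(0)<0$. The energy decreases, so $g$ never vanishes, and at all times
$$g>0,\qquad gS(b)\ge|E(0)|.\tag{A.1}$$

**Step 1: A bounded dial converges to a critical point of $F$.** Since $E<0$, we have $g<2S/R$. So if $b$ is bounded then $g$ is bounded. The weights $a,c$ are then bounded too, because $a^2-c^2$ is conserved. By (F1) the weights converge to a critical point. There $g\neq0$, so $g=g^*$ and $F'=0$ by (1) and (2).

**Step 2: A barrier.** *Suppose $S(b_0)>0$, $S'>0$ on $[b_0,\infty)$, and $F'(b_0)\ge0$. If at some time $b\ge b_0$ and $g<g_0:=g^*(b_0)$, then $b>b_0$ at all later times. If $F'(b_0)>0$, then also $\liminf b>b_0$.*

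At $b_0$, the function $S'-\frac12gR'$ is affine in $g$. It is positive at $g=0$, and nonnegative at $g_0$ by (2). Thus $\dot b>0$ on the segment $\{b=b_0,\ 0<g<g_0\}$, and $b>b_0$ for as long as $g<g_0$.

Suppose $g$ first reaches $g_0$ at time $t_1$, with dial $b_1\ge b_0$. If $b_1=b_0$, then $\dot b(t_1)\le0$, which forces $F'(b_0)=0$. The state would be an equilibrium, which cannot be reached in finite time. So $b_1>b_0$. Also $\dot g(t_1)\ge0$, so $g_0R(b_1)\le S(b_1)$. Hence
$$E(t_1)\le-\tfrac12g_0S(b_1)<-\tfrac12g_0S(b_0)=\min_gE(g,b_0).$$
The dial can therefore never return to $b_0$. If $F'(b_0)>0$, the hypotheses hold a moment later for a slightly larger $b_0$, which gives the last claim.

**Step 3: Where $F$ decreases, the dial turns at most once.** *Suppose $S,S'>0>F'$ on a half-line $I$ that is unbounded above. While $b\in I$, the sign of $\dot b$ changes at most once, from positive to negative. Moreover $b$ is bounded above.*

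On $I$, equation (2) gives $R'>0$ and $\hat g:=2S'/R'<g^*$. By (1), $\dot b$ has the sign of $\hat g(b)-g$. On the curve $g=\hat g(b)$ we have $\dot b=0$ and $\dot g>0$. So $g-\hat g(b)$ has positive derivative at each of its zeros, which proves the first claim.

Fix $b_1\in I$ with $b_1>b(0)$, and suppose $b(t)>b_1$ and $\dot b(t)>0$. By the first claim, $g<\hat g<g^*$ has held since the last visit to $b_1$, so $g$ has increased since then. By (A.1),
$$\hat g(b(t))>g(t)\ge|E(0)|/S(b_1).$$
Since $\deg S'<\deg R'$, we have $\hat g(b)\to0$ as $b\to\infty$. This bounds $b$.

**Step 4: Under Assumption II with $\lambda\le\rho$, $F'<0$ on $(0,\infty)$.** Fix $b>0$ and let $y=Cv(b)$, which has positive entries. Assumption II gives $C_{|k+1-j|}\ge\rho C_{|k-j|}$, strictly when $j=k+1$. So $y_{k+1}>\rho y_k$, while $s_{k+1}\le\rho s_k$. Thus $s_k/y_k$ is nonincreasing, and strictly decreasing at the first step. Since $R=\sum_j y_jb^j$ and $\frac12bR'=\sum_j jy_jb^j$,
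$$b\big(S'R-\tfrac12SR'\big)=\sum_{j<k}(k-j)(s_ky_j-s_jy_k)\,b^{j+k}<0 .$$

**Step 5: Proof of Theorem 1.** Part (a) is Step 2 with $b_0=0$, where $g^*(0)=s_0$.

For (b), Step 2 keeps $b>0$, and Steps 3 and 4 bound it above. By Step 1 it converges to the only critical point of $F$ in $[0,\infty)$, which is $0$. By Step 3 it turns exactly once.

For (c), choose $\delta>0$ so that $S,S'>0>F'$ on $I=[-\delta,\infty)$. By Steps 1 and 3 the dial cannot stay in $I$. So it turns and then decreases to $-\delta$, arriving at a time $t_1$ with $g(t_1)>\hat g(-\delta)$.

The function $g^*=F/S$ decreases on $I$, and $g(0)<g^*(0)$. So (1) gives $g(t_1)\le g^*(-\delta)$. Now $E(\cdot,-\delta)$ is strictly decreasing up to $g^*(-\delta)$, so
$$E(t_1)<E(g,-\delta)\qquad\text{for all }g\le\hat g(-\delta).$$
At any later visit to $-\delta$ we would therefore have $g>\hat g$ and $\dot b<0$. The dial cannot return from below, so $b<-\delta$ for all $t>t_1$. ∎

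**Step 6: Proof of Proposition 1.** At $\lambda=\rho$,
$$S^2=1+2\rho b+3\rho^2b^2+O(b^3),\qquad R=1+2\rho b+(1+2C_2)b^2+O(b^3).$$
So $F'>0$ on $(0,h]$ for small $h>0$.

With $a=c$, equation (1) gives $dg/db=2(S-gR)/(S'-\frac12gR')$, which equals $2/\rho$ at $(g,b,\lambda)=(0,0,\rho)$. Shrink $h$ so that, for $g,b\in[0,h]$ and $|\lambda-\rho|\le h$, the denominator is positive, the quotient lies in $(0,3/\rho)$, and $g^*(b)>h$.

Put $b_0=\rho h/6$. A trajectory with $b(0)=0$ and $g(0)<h/2$ reaches $b_0$ with $g<h<g^*(b_0)$. For $\lambda$ near $\rho$ we still have $F'(b_0)>0$, and Step 2 applies. ∎

## Appendix B. The Global Minimum of the Energy

Assumption III holds here. Let $G_n(y)=1+y+\dots+y^{n-1}$ and $G=G_T$, so that $S(b)=G(\lambda b)$. We have
$$G(y)=T\int_0^1(1-u+uy)^{T-1}\,du .$$
Hence $G$ is positive and convex for odd $T$, and $G'>0$ for even $T$. The sequence $C_d$ is positive and nonincreasing, and it is log-convex by Cauchy–Schwarz.

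**Step 1: $F(1/b)<F(b)$ for $0<|b|<1$.** Stationarity gives $b^{2T-2}R(1/b)=R(b)$. The Schwarz–Pick lemma for $z\mapsto z^T$, in its derivative form when $b=\lambda$, gives
$$|b^{T-1}S(1/b)|=\Big|\frac{\lambda^T-b^T}{\lambda-b}\Big|<\frac{1-\lambda^Tb^T}{1-\lambda b}=S(b).$$
So optimal dials exist and lie in $[-1,1]$.

**Step 2: $F$ has at most one critical point in $(0,\infty)$.** Fix $\mu>0$ and write
$$D(b)=(1+b)(S^2-\mu R)=\sum_{i=0}^{2T-1}D_ib^i .$$
Let $p_i$ count the pairs $0\le j,k<T$ with $j+k=i$, and put $m=\min(i,2T-1-i)$. Then $p_i+p_{i-1}=2m+1$, and
$$D_i=p_i\lambda^i+p_{i-1}\lambda^{i-1}-\mu\sum_{|d|\le m}C_{|d|}.$$
We claim that $\{i:D_i>0\}$ is an interval.

First let $i\le T-1$. Then $D_0=1-\mu$, and for $i\ge1$,
$$D_i-D_{i-1}=h_i-2\mu C_i,\qquad h_i=\lambda^{i-2}\big(1+\lambda^2-(1-\lambda^2)i\big).$$
The sequence $h_i/C_i$ is log-concave on the initial range where it is positive. So $\{i\ge0:h_i>2\mu C_i\}$ is an interval, and $D_i$ is first nonincreasing, then increasing, then nonincreasing. If $\mu\ge1$, then $D_i\le0$ on the first stretch. If $\mu<1$, then $h_0=1+\lambda^{-2}>2\mu$, and the first stretch is absent. In both cases the indices $i\le T-1$ with $D_i>0$ form an interval.

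Now let $i\ge T-1$. Then $D_i/(2m+1)$ is a number in $[\lambda^i,\lambda^{i-1}]$ minus $\mu$ times the average of $C_{|d|}$ over $|d|\le m$. As $i$ grows, the first term does not increase and the average does not decrease. So once $D_i\le0$ it stays nonpositive. This proves the claim.

Let $b_1>0$ be a critical point and take $\mu=F(b_1)$. Then $D$ has a multiple root at $b_1$, and $D\not\equiv0$ by Step 1. By the claim and Descartes' rule of signs, its coefficient signs follow the pattern $-,+,-$, and $b_1$ is its only positive root. So $D<0$ elsewhere on $(0,\infty)$. Thus $b_1$ is the unique maximizer of $F$ on $(0,\infty)$, and there can be only one such point.

**Step 3: The cost of a negative dial.** Let $b=-x$ with $0<x\le1$. Put $X=x^T$ and $\Gamma=G(x^2)\ge1$. We have $R=\mathbb E R_\varrho$, where $R_\varrho$ is the cost under the covariance $\varrho^{|j-k|}$. Summing along diagonals gives
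$$(1-b^2)R_\varrho=P(b)-b^{2T}P(1/b),\qquad P(b)=2G(\varrho b)-1 .$$
Summing the geometric series, and using continuity at $x=1$, we obtain
$$R_\varrho=\frac{\varrho\,(1+X^2-2\varrho^Tb^T)+(1-\varrho^2)\,x\Gamma}{(1+\varrho x)(x+\varrho)}.\tag{B.1}$$

**Step 4: If $\lambda\ge\rho$, then $F<1$ on $[-1,0)$.** We must show $R>G(\lambda b)^2$. For $T=2$, $R=1-2\rho x+x^2>(1-\rho x)^2\ge(1-\lambda x)^2$.

*Odd $T$.* Strict Cauchy–Schwarz in the inner product $C$, followed by Jensen's inequality, gives
$$R>(Cv(b))_0^2=\big(\mathbb E\,G(\varrho b)\big)^2\ge G(\rho b)^2 .$$
Next we show $R\ge G(b)^2$. The denominator of (B.1) equals $\varrho(1+x)^2+x(1-\varrho)^2$, and $G(b)=(1+X)/(1+x)\le1$. Using $1-\varrho^T\le T(1-\varrho)$, the numerator minus $G(b)^2$ times the denominator is at least
$$(1-\varrho)\big[\,2\varrho\,(x\Gamma-TX)+(1-\varrho)\,x\,(\Gamma-G(b)^2)\big].$$
This is nonnegative, because $x\Gamma\ge TX$ by the AM–GM inequality. Finally, $G(\lambda b)^2$ is convex in $\lambda$. The bounds at $\rho$ and at $1$ therefore give the claim for $\rho\le\lambda<1$.

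*Even $T=2n\ge4$.* Put $Y=(1-X)^2$, so that $Y\le1-X^2=(1-x^2)\Gamma$. By (B.1),
$$(1+\varrho x)^2R_\varrho\ \ge\ Y+\frac{x(1-\varrho^2)}{x+\varrho}\big[(1+\varrho x)\Gamma-Y\big]\ \ge\ Y+x^2\Gamma(1-\varrho^2).$$
With $\nu=1/(1+\varrho x)$, this says $R_\varrho\ge f(\varrho)$, where
$$f(\varrho)=\nu^2\big[Y+x^2\Gamma(1-\varrho^2)\big]=2\Gamma\nu-\Gamma-2X(1-X)\nu^2 .$$
The first form shows that $f$ decreases on $[0,1]$. The second gives $f''=4x^2\nu^3\big(\Gamma-3X(1-X)\nu\big)>0$. By Jensen's inequality, $R\ge f(\rho)\ge f(\lambda)$.

For $y\in[0,1]$ and $n\ge2$, we have $2ny^{n-1}(1-y)\le2(1-1/n)^{n-1}\le1$. Therefore
$$(1-\lambda^TX)^2-Y=\int_{\lambda^2x^2}^{x^2}2ny^{n-1}(1-y)\,G_n(y)\,dy<x^2\Gamma(1-\lambda^2).$$
Dividing by $(1+\lambda x)^2$ gives $G(\lambda b)^2<f(\lambda)\le R$.

**Step 5: Proof of Theorem 2.** Note that $F(0)=1$ and $F(\infty)=\lambda^{2T-2}<1$.

If $\lambda>\rho$, then $F'(0)>0$, so $F$ has a maximum on $(0,\infty)$ at some $b^*$ with $F(b^*)>1$. By Step 2 it is the only positive critical point, and $F'<0$ beyond it. By Steps 1 and 4 it is the unique optimal dial. Theorem 1(a) and Steps 1 and 3 of Appendix A show that the flow converges to it.

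If $\lambda\le\rho$, then $F<1$ on $(0,\infty)$ by Step 4 of Appendix A. For $\lambda=\rho$, Step 4 above makes $0$ the unique optimal dial, and Theorem 1(b) gives convergence. For $\lambda<\rho$ we have $F'(0)<0$, so every optimal dial is negative.

As $\lambda\to\rho$, any limit of optimal dials is optimal at $\lambda=\rho$, and so equals $0$. ∎

**Step 6: Proof of Proposition 2.** For $0\le x\le1-T^{-7/8}$ we have $X\le\exp(-T^{1/8})$. So for large $T$, (B.1) gives
$$F(-x)=\frac{(1+x)(1+\rho x)}{(1+\lambda x)^2}\cdot\frac{1-x}{1-\rho x}\,\big(1+O(X)\big)\le5 .$$
At $1-x=T^{-7/8}$, the quantity $(1+\lambda)^2F/4$ equals $1-T^{-5/8}(1+o(1))$. At $1-x=T^{-3/4}$ it equals $1+O(T^{-3/4})$, which is larger. So $F'(b_0)>0$ at some $b_0$ between these two dials, and there $g^*=F/S\to4/(1+\lambda)>1$.

Since $T$ is even, $S'>0$ everywhere. The barrier of Appendix A therefore keeps $b>b_0$. We have $F\le5$ on $[b_0,0]$, and $F\le1$ on $[0,\infty)$ by Step 4 of Appendix A. So $E\ge-5/2$ throughout training.

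On the other hand, (B.1) gives $R(-1)=O(T^{-1/2})$, while $S(-1)\to1/(1+\lambda)$. Hence $F(-1)\to\infty$. ∎

## Appendix C. Leaving a Saddle

Call a critical point $\theta^*$ a *regular saddle*, with constants $K$ and $\delta$, if on the closed ball of radius $2\delta$ around it the Hessian has a negative eigenvalue and
$$|L-L(\theta^*)|\le K^2\|\nabla L\|^2 .$$
Put $\eta=\delta^2/(4K^2)$ and $\Delta=L(\theta^*)-L$. A *departing* trajectory is a nonconstant one that tends to $\theta^*$ as $t\to-\infty$. The set $Z$ is the null set of (F2).

**Step 1: Departing trajectories lose at least $\eta$.** Inside the ball, $\dot\Delta=\|\dot\theta\|^2\ge\|\dot\theta\|\sqrt{|\Delta|}/K$. Hence
$$\int_{t_1}^{t_2}\|\dot\theta\|\,dt\le2K\Big[\operatorname{sgn}(\Delta)\sqrt{|\Delta|}\Big]_{t_1}^{t_2},\qquad\dot\Delta\ge|\Delta|/K^2.\tag{C.1}$$
On a departing trajectory $\Delta>0$. By (C.1), the trajectory stays in the ball until $\Delta=\eta$ and reaches that level in finite time. It also converges exponentially backward in time, so it lies on the unstable manifold.

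**Step 2: Nearby trajectories follow a departing one.** *If $\theta_n(0)\to\theta^*$ outside $Z$, then along a subsequence $\theta_n(t_n+\cdot)$ converges locally uniformly to a departing trajectory, for some times $t_n$.*

By (C.1), $\theta_n$ stays within $\delta+o(1)$ of $\theta^*$ while $\Delta\le\eta$. If $\Delta<\eta$ held forever, the trajectory would have finite length and would converge to a strict saddle, which is excluded. So $\Delta=\eta$ at some time $t_n$. Since $\theta^*$ is an equilibrium, $t_n\to\infty$.

Along a subsequence $\theta_n(t_n)$ converges. Then $\theta_n(t_n+\cdot)$ converges to a trajectory $\gamma$ defined on $\mathbb R$, with $\Delta(\gamma(0))=\eta$. By (C.1), $\Delta(\theta_n(t_n-\tau))\le\eta\exp(-\tau/K^2)$. The length bound then gives $\|\gamma(-\tau)-\theta^*\|\le\delta\exp(-\tau/(2K^2))$, so $\gamma$ is departing.

**Step 3: Departing trajectories stay in subnetworks.** For a subspace $H\subset\mathbb R^N$, let $V_H$ be the set of weights supported on $H$. It is invariant under the flow, and is a copy of the network of width $\dim H$.

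Suppose that each vector in the negative eigenspace at $\theta^*$ lies in some $V_H$ containing $\theta^*$, and that these $V_H$ are rotations of one another about $\theta^*$. Apply (F3) inside $V_H$. Over each small such vector it gives a point of the unstable manifold that lies in $V_H$. The full unstable manifold is a graph, so it has no other points. Hence every departing trajectory lies in one of these $V_H$.

**Step 4: Proof of Lemma 1.** Let $r=s-Cw$ and $r(B)=\sum_kr_kB^k$. Then $\nabla_cL=-r(B)a$ and $\nabla_aL=-r(B)^\top c$. Near the origin, $r(B)$ is close to $s_0I$ and $|L|=O(\|a\|\|c\|)$. The quadratic part of $L$ is $-s_0c^\top a$. So the origin is a regular saddle, with negative eigenspace $\{(x,0,x):x\in\mathbb R^N\}$.

By Steps 2 and 3, the limit trajectory lies in $V_H$ for a line $H$. At width one the unstable manifold has two branches, exchanged by the sign of $(a,c)$. On them $a^2=c^2$ and $E<0$, so $g>0$ and $a=c$. Near the origin (1) gives $\dot g,\dot b>0$, and hence $b>0$. The trajectory is therefore rising at early times. ∎

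## Appendix D. Convergence to the Wiener Filter

Assumption IV holds here, with $\lambda\notin\{\rho,\phi\}$. On $\ell^2$ the operator $C$ is bounded above and below by positive constants, because the spectral density is. Let
$$\mathcal E(w)=\tfrac12\|w\|_C^2-\langle s,w\rangle .$$
The loss $L_T$ is $\mathcal E$ of the filter truncated to $k<T$. The subscript $\infty$ denotes the untruncated problem. Write $w(z)=\sum_kw_kz^k$, and let $\sigma$ be the shift $(\sigma w)_k=w_{k+1}$.

Steps 1–3 describe the plateau that ends the first phase. Steps 4–6 show that a width-two network below the plateau converges to the global minimum. Step 7 joins the two phases.

**Step 1: The Wiener filter and the zeros of the residual.** Put $V(z)=w(z)(1-\vartheta z)/(1-\phi z)$. Then $\|w\|_C^2$ is a positive multiple of $\|V\|_{H^2}^2$, and $\langle s,w\rangle=w(\lambda)$ is a positive multiple of $V(\lambda)$. The optimal $V$ is thus a positive multiple of $1/(1-\lambda z)$. This gives (3), and
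$$\mathcal E(w)=\mathcal E(w^*)+\tfrac12\|w-w^*\|_C^2.\tag{D.1}$$
The rational function $w^*(z)$ vanishes at $1/\phi$, so $w^*$ is not a ray.

Now let $q(\sigma)w=0$, where $q$ is monic of degree $m$ with all roots in the open unit disc. From the identity $\sigma Cw=C\sigma w+\rho w_0v(\phi)$, the sequence $q(\sigma)Cw$ is a multiple of $v(\phi)$. So $r=s-Cw$ is annihilated by $(\sigma-\lambda)(\sigma-\phi)q(\sigma)$. Its generating function is therefore rational, with numerator of degree at most $m+1$. Counting multiplicity,
$$\text{either } w=w^*,\text{ or } r(z)\text{ has at most } m+1\text{ zeros in the open disc.}\tag{D.2}$$

**Step 2: The first phase ends at a nondegenerate minimum of the energy.** For $|b|<1$,
$$J:=\frac1{F_\infty}=\mathbb E\,\frac{(1-\lambda b)^2(1+\varrho b)}{(1-b^2)(1-\varrho b)}=\text{const}+\mathbb E\Big[\frac{A_1}{1-b}+\frac{A_2}{1+b}-\frac{A_3}{1-\varrho b}\Big],$$
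where
$$A_1=\frac{(1-\lambda)^2(1+\varrho)}{2(1-\varrho)},\qquad A_2=\frac{(1+\lambda)^2(1-\varrho)}{2(1+\varrho)},\qquad A_3=\frac{2(\varrho-\lambda)^2}{1-\varrho^2}.$$
Therefore
$$(1-b)^2J'=\mathbb E\Big[A_1-A_2\Big(\frac{1-b}{1+b}\Big)^2-A_3\varrho\Big(\frac{1-b}{1-\varrho b}\Big)^2\Big].$$
This has positive derivative and runs from $-\infty$ to $\mathbb EA_1>0$. So $F_\infty$ has exactly one critical point $b_\infty$, a nondegenerate maximum. It has the sign of $\lambda-\rho$, because $J'(0)=2(\rho-\lambda)$. Put $\mathcal E_1=-F_\infty(b_\infty)/2$. This is the least value of $\mathcal E$ on rays in $\ell^2$.

At the optimal ray, $r(b_\infty)=S-gR=0$ and $r'(b_\infty)=S'-\frac12gR'=0$. Since $b_\infty\ne0$, (D.2) with $m=1$ gives $r_0=r(0)\neq0$.

The functions $S_T,R_T,F_T$ converge with all derivatives on compact subsets of $(-1,1)$. So for large $T$, $F_T$ has a nondegenerate maximum $b_T\to b_\infty$, with $b_T\ne0$ and $r_0\ne0$ there. Put $g_T=g^*(b_T)$.

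The trajectory of Lemma 1 converges to $(g_T,b_T)$. For $\lambda>\rho$, this follows from Steps 2 and 5 of Appendix B. For $\lambda<\rho$ and large $T$, we have $S,S'>0$ on $[b_T,\infty)$. We also have $F'<0$ on $(b_T,\infty)$, by the convergence above on $(b_T,0]$ and by Step 4 of Appendix A beyond it. Moreover $g_T=F/S>1$. So the barrier holds at $b_T$, and Steps 1 and 3 of Appendix A give convergence.

**Step 3: The plateau is a regular saddle, left through one new dimension.** Let $N\ge2$ and
$$\theta_T=\big(\sqrt{g_T}\,e_1,\ b_Te_1e_1^\top,\ \sqrt{g_T}\,e_1\big).$$
Since $b_T\ne0$, the inverse function theorem gives local coordinates
$$a=e^\Xi\binom{a_1}{a_2},\qquad B=e^\Xi\begin{pmatrix}b&0\\0&B_2\end{pmatrix}e^{-\Xi},\qquad c=e^{-\Xi^\top}\binom{g/a_1}{c_2},$$
where $a_2,c_2\in\mathbb R^{N-1}$ and $\Xi$ is block off-diagonal. In these coordinates $w_k=gb^k+c_2^\top B_2^ka_2$. With $r=s-gCv(b)$,
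$$L_T=E(g,b)-c_2^\top r(B_2)\,a_2+O(\|a_2\|^2\|c_2\|^2).$$

Let $\zeta=(g-g_T,\,b-b_T,\,a_2,\,c_2)$. On $\{\zeta=0\}$ the loss is constant and its gradient vanishes. At $\theta_T$, the Hessian in $\zeta$ is the direct sum of $\nabla^2E$ and the Hessian of $-r_0c_2^\top a_2$. The first block is positive definite, since $E_{gg}=R>0$ and its Schur complement is $-F''/2>0$. So the Hessian in $\zeta$ is nondegenerate, with $N-1$ negative eigenvalues.

It follows that nearby, $|L_T-L_T(\theta_T)|=O(\|\zeta\|^2)$ and $\|\zeta\|=O(\|\nabla L_T\|)$. Thus $\theta_T$ is a regular saddle.

At width two, $L_T\to L_\infty$ in $C^2$ near $\theta_\infty$, and the coordinates do not depend on $T$. The constants $K,\delta,\eta$ can therefore be taken independent of large $T$. Fix this $\eta$. Since $L_T(\theta_T)\to\mathcal E_1$, Step 1 of Appendix C shows that for large $T$,
$$\text{every width-two trajectory departing from }\theta_T\text{ enters }\{L_T<\mathcal E_1-\eta/2\}.\tag{D.3}$$

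At width two the negative eigenvector is unique up to scale, so it is even or odd under $e_2\mapsto-e_2$. On even weights $L_T=E(g,b)$, which has a local minimum at $\theta_T$. So the eigenvector is odd, of the form $(\xi_1x,\ \xi_2xe_1^\top+\xi_3e_1x^\top,\ \xi_4x)$ with $x=e_2$.

At width $N$, the same formula gives a negative eigenvector for every nonzero $x\perp e_1$. These vectors fill the negative eigenspace, which has dimension $N-1$. By Step 3 of Appendix C, every departing trajectory lies in a width-two subnetwork.

**Step 4: Below the plateau, the eigenvalues stay inside the disc.** At width two, let $q(z)=z^2+q_1z+q_0$ be the characteristic polynomial of $B$, and put $\pi=(w_0,w_1,q_0,q_1)$. The untruncated filter $w(\pi)$ solves $q(\sigma)w=0$, so $L_T=\Lambda_T(\pi)$ for a polynomial $\Lambda_T$. Every $\pi$ is realized by the companion form
$$a=e_1,\qquad B=\begin{pmatrix}0&-q_0\\1&-q_1\end{pmatrix},\qquad c=(w_0,w_1)^\top.\tag{D.4}$$
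Let $\Omega$ be the open set where both roots of $q$ lie in the open disc. On compact subsets of $\Omega$, $\Lambda_T\to\Lambda_\infty$ with all derivatives. Put $\mathcal S_T=\{\pi\in\mathbb R^4:\Lambda_T(\pi)\le\mathcal E_1-\eta/2\}$.

*If $T_n\to\infty$ and $\pi_n\in\mathcal S_{T_n}$, then a subsequence converges to some $\pi\in\Omega$ whose filter is not a ray.*

Indeed, the truncated filters are bounded in $\ell^2$ by (D.1). Along a subsequence they converge weakly to some $w$, and $\mathcal E(w)\le\mathcal E_1-\eta/2$ by weak lower semicontinuity. So $w$ is not a ray.

Rescale the characteristic polynomials to have unit coefficient norm, and pass to a limit $\bar q\ne0$. Then $\bar q(\sigma)w=0$. A factor $\sigma-z$ with $|z|\ge1$ is injective on $\ell^2$, so it can be cancelled. If fewer than two roots lay in the open disc, $w$ would be a ray. So $\bar q$ is a quadratic with both roots there, and the subsequence of $\pi_n$ converges in $\Omega$.

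A solution of a second-order recurrence is a ray exactly when $w_0w_2=w_1^2$, which is a closed condition. So for large $T$, the set $\mathcal S_T$ is compact and contains no rays. It is nonempty by (D.3).

**Step 5: For large $T$, $\Lambda_T$ has exactly one critical point in $\mathcal S_T$.** Let $\pi\in\Omega$, with $w=w(\pi)$ not a ray. A variation $\delta\pi$ satisfies $q(\sigma)\,\delta w=-\delta q(\sigma)\,w$, and so $q(\sigma)^2\delta w=0$.

If $\delta w=0$, then $\delta q(\sigma)w=0$ with $\deg\delta q\le1$. This forces $\delta q=0$, because $w$ is not a ray. So $\delta\pi\mapsto\delta w$ is injective, and its image is the whole four-dimensional kernel of $q(\sigma)^2$. The same argument shows that $w$ determines $\pi$.

If $\pi$ is critical for $\Lambda_\infty$, the residual is orthogonal to that kernel. This says that $r(z)$ vanishes at the four roots of $q^2$, counted with multiplicity. By (D.2) with $m=2$, $w=w^*$. So $\pi=\pi^*$, the point with filter $w^*$ and $q=(z-\lambda)(z-\vartheta)$.

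At $\pi^*$ the residual vanishes, so the Hessian of $\Lambda_\infty$ is the positive definite form $\|\delta w\|_C^2$. Hence $\Lambda_T$ is strictly convex on a fixed ball around $\pi^*$ for large $T$. By Step 4, critical points in $\mathcal S_T$ tend to $\pi^*$ as $T\to\infty$, so there is at most one. The global minimizer of $\Lambda_T$ exists by compactness and is such a point. Call it $\pi_T$.

**Step 6: A width-two trajectory with $\pi\in\mathcal S_T$ converges to a global minimizer.** The loss is invariant under a change of hidden basis. Differentiating this symmetry gives
$$(\nabla_aL)\,a^\top-c\,(\nabla_cL)^\top+(\nabla_BL)B^\top-B^\top\nabla_BL=0 .$$
Adding the transpose shows that $M=aa^\top-cc^\top+BB^\top-B^\top B$ is conserved. Along the trajectory, $\pi$ stays in the compact set $\mathcal S_T$.

Suppose the weights were unbounded. Let $(a,B,c)$ be a limit of $\theta/\|\theta\|$ along times at which $\|\theta\|\to\infty$. The entries of $M$ and $\pi$ are homogeneous of positive degree, so they vanish at this limit. Thus $B^2=0$, and $H=\operatorname{span}(a,Ba)$ is $B$-invariant and orthogonal to $c$.

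Let $\Pi$ be the orthogonal projector onto $H^\perp$. Then $\Pi B=\Pi B\Pi$, so
$$0=\operatorname{tr}(\Pi M)=-\|c\|^2+\|\Pi B\Pi\|_F^2-\|B\Pi\|_F^2\le-\|c\|^2 .$$
Hence $c=0$, and $\operatorname{tr}M=0$ gives $a=0$. Now $B$ is normal and nilpotent, so $B=0$. This contradicts the unit norm of the limit.

The trajectory is therefore bounded, and by (F1) it converges to a critical point. Its filter is not a ray, so $a$ and $Ba$ are independent. In that basis the network has the form (D.4), and varying $\pi$ in (D.4) shows that $\pi$ is critical for $\Lambda_T$. By Step 5, $\pi=\pi_T$.

**Step 7: Proof of Theorem 3.** Choose $T_0$ so that Steps 2–6 hold for $T\ge T_0$. None of these requirements on $T$ involves $N$. Suppose the conclusion failed for a sequence of starts $\theta_n(0)\to0$ outside $Z$. We pass to subsequences freely.

By Lemma 1 and Step 2, after a rotation these trajectories contain points that tend to $\theta_T$. By Step 2 of Appendix C, they then follow a trajectory departing from $\theta_T$. By Step 3, (D.3) and Step 6, that trajectory lies in a width-two subnetwork and converges to a critical point $\bar\theta$ with loss $\Lambda_T(\pi_T)$. So the trajectories $\theta_n$ contain points that tend to $\bar\theta$.

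If $N=2$, they enter $\mathcal S_T$ for large $n$. Step 6 and $\pi_T\to\pi^*$ then give (b).

For any $N$, apply (F1) at $\bar\theta$. Consider a trajectory that passes close to $\bar\theta$ and keeps $L>L(\bar\theta)$ forever. While it remains near $\bar\theta$, its further length is at most $K(L-L(\bar\theta))^{1-p}/(1-p)$. So it stays there and converges to a critical point, whose loss is $L(\bar\theta)$ by (F1). In every case, then, for large $n$,
$$\lim_{t\to\infty}L_T(\theta_n(t))\le\Lambda_T(\pi_T)\le\Lambda_T(\pi^*)=\mathcal E(w^*_{<T}).$$
By (D.1) this is the inequality in (a), and the rate follows from (3). This contradicts the choice of the starts. ∎
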